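# WHEN DEGENERACY IN LINEAR PROGRAMMING IMPLIES A DEGENERATE FEASIBLE BASIS

Claude

*Autonomous unpublished manuscript*

Among constraint matrices with bounded feasible regions, we determine those for which every feasible, degenerate linear program has a degenerate feasible basis. Up to equivalence, their indecomposable blocks of rank at least four form five infinite families and three exceptions. The property can be tested in polynomial time in the bounded case, and is coNP-complete in general.

*Degeneracy, linear programming, transportation problem, chamber complex, coNP-complete*

## 1. Degenerate feasible bases

Let $A$ be a real $m\times n$ matrix of rank $m$, and write the constraints of a linear program as

$$Ax=b,\qquad x\geq 0. \tag{1}$$

As in [2], call (1) *degenerate* if $B^{-1}b$ has a zero entry for some basis $B$. If also $B^{-1}b\geq0$, then $B$ is a *degenerate feasible basis*. Only bases of the second kind can stall the primal simplex method, and the two notions differ. With columns $e_1,e_2,e_3,e_1+e_2+e_3$ and $b=(1,2,2)^T$, the system is degenerate, but both of its basic feasible solutions have three positive entries.

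Chandrasekaran, Kabadi and Murty [2] proved that each kind of degeneracy is NP-complete to detect. One reduction served for both, because the two kinds coincide for the transportation problem. We ask for which other matrices they coincide.

Call $A$ *transparent* if (1) has a degenerate feasible basis for every $b$ that makes it feasible and degenerate. Call $A$ *bounded* if $Ax=0$, $x\geq0$ forces $x=0$. Two matrices are *equivalent* if they differ by row operations and by permuting, repeating or positively scaling columns. Equivalence preserves both properties. A matrix is a *direct sum* if its columns fall into two nonempty sets with complementary spans. A bounded matrix splits uniquely into indecomposable summands, its *blocks*.

The columns of a bounded matrix generate a pointed cone. We regard them as *points* of a cross-section $P$ of this cone, a polytope of dimension $m-1$, and identify columns on the same ray. The following bounded matrices will occur. In types II–VIII the rank $m$ is at least 4, and $e_i,f_j$ denote distinct unit vectors.

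**I. Low rank.** Any bounded matrix of rank 1 or 2. In rank 3, either no point is interior to the polygon $P$, or exactly one point $o$ is, and each line through $o$ and a boundary point of $A$ contains a second boundary point of $A$.

**II. Transportation.** The columns $e_i+f_j$ for $i\leq p$, $j\leq q$, where $p,q\geq2$. One redundant row is dropped.

**III. Transportation with slacks.** The columns $e_i+f_j$, $e_i$, $f_j$ for $i\leq p$, $j\leq q$, where $p,q\geq 2$.

**IV. Matching in a complete graph, with slacks.** The columns $e_1,\dots,e_m$ and $e_i+e_j$ for $i<j$.

**V. Multiple-choice knapsack.** The columns $e_i+te_0$ for $t\in T_i$, $1\leq i\leq m-1$, with or without $e_0$. Each $T_i$ is a finite set of at least two reals.

**VI. Cross-polytope.** The columns $e_0\pm e_i$ for $1\le i\leq m-1$, with or without $e_0$.

**VII. Cube.** The eight columns $e_0\pm e_1\pm e_2\pm e_3$, with or without $e_0$.

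**VIII. Centred tetrahedron.** Type IV with $m=4$, together with $e_1+e_2+e_3+e_4$.

**Theorem 1.** *A bounded matrix is transparent iff each of its blocks is equivalent to a matrix of one of the types I–VIII.*

The closest earlier result known to us is Herrmann and Joswig's classification of totally splittable polytopes [5]. Up to oriented matroid, these are the joins of simplices, polygons, cross-polytopes and prisms over simplices. Their vertex sets are transparent, by [5, Remark 13] and Lemma 2 below. Theorem 1 starts from this weaker hypothesis, which also admits the cube and all products of two simplices, and it allows points that are not vertices. We take from [5, Proposition 12] the idea that the neighbours of a vertex should lie on a hyperplane, and the passage to faces and vertex figures. Their class is closed under deleting a vertex, whereas ours is not.

The hyperplanes that split types II and IV are described in [6], so the easy half of Theorem 1 is essentially known for those types. In parametric linear programming, Theorem 1 says when the chamber complex of a bounded matrix [3] is cut out by all the hyperplanes spanned by its columns. In the terms of [1], it says when the small and big chambers agree.

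Sections 2–4 prove Theorem 1. Section 5 applies it to sparsest solutions, and Section 6 treats the complexity of recognition.

## 2. Walls

Let $K=\operatorname{cone}(A)$. A *wall* is a linear hyperplane spanned by columns, and a *wall functional* is a linear functional whose kernel is a wall. A wall *cuts* a set if the set has elements strictly on both sides of it.

**Lemma 1.** *A matrix $A$, bounded or not, is transparent iff every wall $H$ satisfies*

$$K\cap H=\operatorname{cone}(A\cap H). \tag{2}$$

**Proof.** System (1) is feasible and degenerate iff $b\in K\cap H$ for some wall $H$. By Carathéodory's theorem, it has a degenerate feasible basis iff $b\in\operatorname{cone}(A\cap H)$ for some wall $H$. So (2) is sufficient.

Conversely, $K\cap H$ has full dimension in $H$, so its vectors lying on no other wall are dense in it. If $A$ is transparent, they all belong to the closed set $\operatorname{cone}(A\cap H)$. ∎

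Until Section 6, $A$ is bounded. For a vertex $u$ of $P$, let $A/u$ consist of the images of the other points in $\mathbf R^m/\mathbf Ru$. It is bounded, and its polytope is the vertex figure of $P$ at $u$.

**Lemma 2.** (a) *$A$ is transparent iff every wall that cuts an edge of $P$ meets that edge in a point of $A$.*

(b) *A direct sum is transparent iff its summands are.*

(c) *If $A$ is transparent, so are $A/u$ and the set of points on any face of $P$.*

**Proof.** (a) The vertices of $P\cap H$ are the vertices of $P$ on $H$ and the intersections of $H$ with the edges that it cuts. Equation (2) says that all of these belong to $A$.

(b) A wall of a direct sum is the sum of a wall of one summand and the span of the other.

(c) The walls of $A/u$ are the images of the walls through $u$, and (2) passes to the quotient. A wall of a face $F$ extends to a wall of $A$ by adding columns that form a basis modulo the span of $F$. Now use (2) and the fact that a nonnegative combination lying in $F$ uses only points of $F$. ∎

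**Lemma 3.** *If $m\leq3$, then $A$ is transparent iff it is of type I.*

**Proof.** For $m\leq2$, (2) always holds. For type I with $m=3$, each wall meets $P$ in a segment with both ends in $A$.

Conversely, let $A$ be transparent of rank 3, with an interior point $o$. The chords through $o$ pair off the boundary points of $A$. Number these points $1,\dots,2k$ in cyclic order. The chords cross pairwise, so they join $i$ to $i+k$. Since $k\geq2$, this determines $o$, and there is no second interior point. ∎

**Lemma 4.** *All the listed types are transparent. Types I–VII, but not VIII, satisfy the stronger condition*

$$K\cap U=\operatorname{cone}(A\cap U)\quad\text{for every subspace $U$ spanned by columns.} \tag{3}$$

**Proof.** Condition (3) is automatic when $\dim U\leq1$, so Lemma 3 covers type I. For the next five types, let $b\in K\cap U$.

*Types II–IV.* Write all unit vectors as $e_i$. Form the graph that links $i,j$ when $e_i+e_j$ is a column in $U$, and treat its components separately. If a component has an odd cycle or a slack column in $U$, then all its unit vectors are columns in $U$, and we use $b\geq0$. Any other component has a bipartition $I,J$ with $\sum_Ib_i=\sum_Jb_j=:s$. On it, $b$ is zero or equals $\sum_{I\times J}(b_ib_j/s)(e_i+e_j)$, a nonnegative combination of columns in $U$.

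*Type V.* If $e_0\notin U$, then $U$ contains at most one column $e_i+te_0$ for each $i$, and its coefficient in $b$ is $b_i\geq0$. If $e_0\in U$, then $U$ is a coordinate subspace, and every feasible solution uses only columns in $U$.

*Type VI.* If $e_0\notin U$, then $U$ is the span of a face. Otherwise $U$ is a coordinate subspace, and it meets $P$ in $e_0$ or in a smaller cross-polytope with vertices in $A$.

*Type VII.* A line through two points contains two vertices, so it meets $P$ in the segment between them. Every wall is spanned by a facet, by two opposite edges, or by the three neighbours of a vertex. None of these cuts an edge.

*Type VIII.* Suppose a wall is spanned by the new column and two others. These two span some $e_i+e_j$, so the complementary column $e_k+e_l$ can replace the new one. Thus the walls and the cone are those of type IV, and (2) holds. But the span of $e_1$ and the new column contains $e_2+e_3+e_4$ and no further column, so (3) fails. ∎

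This proves sufficiency in Theorem 1. In the next two sections $A$ is bounded, transparent and indecomposable, with $m\geq2$.

## 3. Edges and neighbours

Let $A^\circ$ be the set of points of $A$ on the edges of $P$, vertices included.

**Lemma 5.** *Every set between $A^\circ$ and $A$ is transparent, and $A^\circ$ is indecomposable.*

**Proof.** The first claim follows from Lemma 2(a).

Suppose $A^\circ$ is the direct sum of $A_1$ and $A_2$. Since $A$ is indecomposable, it has a point $x=x_1+x_2$ with $0\neq x_i\in\operatorname{cone}(A_i)$. Choose a facet functional $y_i\geq0$ of $\operatorname{cone}(A_i)$ with $y_i(x_i)=1$, extended by zero on the other summand. Choose a vertex $v_i$ of $A_i$ with $y_i(v_i)>0$.

The two facets and $x$ span the wall $y_1=y_2$, which separates $v_1$ from $v_2$. But $P$ is a join, so $v_1v_2$ is an edge, and it contains no other point of $A$. This contradicts Lemma 2(a). ∎

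Fix a vertex $u$. On each edge at $u$ take the point of $A\setminus\{u\}$ nearest to $u$, and let $N(u)$ be the set of these *neighbours*. Their images are the vertices of $A/u$.

**Lemma 6.** *A wall functional that is positive at $u$ is nonnegative on $N(u)$. The set $N(u)$ spans a wall $H_u$ that misses $u$, and no other point lies strictly on the same side of $H_u$ as $u$.*

**Proof.** A wall separating $u$ from a neighbour would meet their edge strictly between them, where there is no point of $A$. This proves the first claim.

If $A\setminus\{u\}$ does not span $\mathbf R^m$, it spans a wall. Otherwise some facet of its cone separates it from $u$. In both cases there is a wall functional $h$ with $h(u)=1$ and $h\leq0$ at all other points. By the first claim, $h$ vanishes on $N(u)$. As $u$ and $N(u)$ span $\mathbf R^m$, the set $N(u)$ spans the kernel of $h$. ∎

Identify $\mathbf R^m/\mathbf Ru$ with $H_u$. Call the points on $H_u$ *near*, and the remaining points other than $u$ *far*. We scale each far point so that

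$$w=\bar w-u,\qquad 0\neq\bar w\in\operatorname{cone}N(u).$$

Let $C_1,\dots,C_k$ be the blocks of $A/u$. Let $A_i$ consist of $u$ and the points with image in $C_i$, and let $P_i$ be the polytope of $A_i$.

**Lemma 7.** (a) *Every $A_i$ contains a far point.*

(b) *If a hyperplane of $H_u$ is spanned by near points and cuts $N(u)$, then it contains $\bar w$ for every far point $w$.*

(c) *If $k\geq2$, then $P$ and all the $P_i$ are pyramids with apex $u$.*

**Proof.** (a) Otherwise $A_i\setminus\{u\}$ would be a direct summand of $A$.

(b) The hyperplane and $w$ span a wall that cuts $N(u)$. By Lemma 6 this wall contains $u$, and hence $\bar w$.

(c) Functionals on the spans of the $A_i$, each equal to 1 at $u$, combine into one functional on $\mathbf R^m$. If each is a wall functional of its $A_i$, the combination is a wall functional of $A$.

The functional $h$ from the proof of Lemma 6 restricts to a wall functional of each $A_i$. By (a), it is negative at some vertex $v_2$ of $P_2$. Let $y_1\geq0$ be a facet functional of $P_1$ with $y_1(u)=1$, and suppose that $y_1(v_1)>0$ at a vertex $v_1\neq u$ of $P_1$. Combining $y_1$ on $A_1$ with $h$ on the other $A_i$ gives a wall that separates $v_1$ from $v_2$.

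Now choose on each $A_i$ a functional equal to 1 at $u$ and positive at every point, except that it vanishes at $v_i$ for $i=1,2$. Their combination shows that $v_1v_2$ is an edge of $P$ containing no other point. This contradicts Lemma 2(a).

Hence $y_1$ vanishes at every vertex of $P_1$ except $u$. The same argument applies to each $P_i$, and combining the facet functionals proves the claim for $P$. ∎

## 4. The classification

We prove necessity in Theorem 1 by induction on the rank, starting from Lemma 3. In this section $m\geq4$, and the theorem is assumed for smaller ranks.

When the polytope of a configuration is a simplex, take its vertices as the unit vectors. The *graph* of the configuration has a *link* $ij$ whenever some point has support $\{i,j\}$.

**Lemma 8.** *If $A=A^\circ$ and $P$ is a simplex, then $A$ is of type III, IV or V.*

**Proof.** The graph $G$ is connected, since $A$ is indecomposable. Let $R_{ij}$ be the set of $r>0$ for which $e_i+re_j$ is a point.

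Take a path $i,j,k,l$ on four distinct nodes, with points $e_i+re_j$, $e_j+se_k$, $e_k+te_l$. These points and the unit vectors off the path span a wall, which cuts the edge $e_ie_l$ at $e_i+rst\,e_l$. Therefore

$$R_{ij}R_{jk}R_{kl}\subseteq R_{il}. \tag{4}$$

So the ends of each path of length three are linked, and by induction so are the ends of each path of odd length. If $G$ is bipartite, it is therefore complete bipartite. If not, a shortest odd cycle is a triangle. A node linked to one node of a clique of size at least three is linked to all its nodes, so $G$ is then complete.

If $G$ is a star, call its centre 0. Then $A$ is of type V.

Otherwise every link lies on a 4-cycle. Put $\sigma_{ij}=\max R_{ij}/\min R_{ij}$, so that $\sigma_{ij}=\sigma_{ji}\geq1$. By (4), $\sigma_{ij}\sigma_{jk}\sigma_{kl}\leq\sigma_{il}$. Multiplying the four such inequalities around a 4-cycle shows that every $\sigma_{ij}$ is 1. Thus $R_{ij}=\{r_{ij}\}$, and the product of the $r_{ij}$ around each 4-cycle is 1.

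When $G$ is complete, let $\tau(ijk)=r_{ij}r_{jk}r_{ki}$. The 4-cycle relation lets us replace any index by an unused one without changing $\tau$. Hence

$$\tau(ijk)=\tau(ljk)=\tau(lik)=\tau(jik)=1/\tau(ijk),$$

and $\tau=1$. In both cases the product around every cycle is 1, so $r_{ij}=\rho_j/\rho_i$ for some positive $\rho_i$. With the $\rho_ie_i$ as unit vectors, $A$ is of type III or IV. ∎

**Lemma 9.** *If $A=A^\circ$ and $P$ is not simple, then $A$ is of type VI.*

**Proof.** For some vertex $u$, a block $C_1$ of $A/u$ has a polytope that is not a simplex. The vertices of type V without $e_0$ form a matrix of type II. So, by induction, the vertices of $C_1$ are those of a polygon with at least four sides, or those of type II, VI or VII.

By Lemma 7(a), $A_1$ has a far point $w$. By Lemma 7(b), $\bar w$ lies on every wall of $C_1$ that is spanned by vertices and cuts the vertex set. In the following cases these walls have no common nonzero vector.

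* In a polygon with at least five vertices, the diagonals $13$, $14$, $24$ have no common point.
* In type II we may assume $q\geq3$. In coordinates $\sum\alpha_ie_i+\sum\beta_jf_j$, the walls $\alpha_i=\beta_j$ and $\alpha_1=\beta_1+\beta_2$ meet only in 0.
* In the cube, the planes through opposite edges meet only in the centre, which is not on the plane through the neighbours of a vertex.

The quadrilateral and the cross-polytope remain. Their vertices can be scaled into pairs with $a_i+a_i'=c$ for $i=1,\dots,r$, where $r\geq2$ and $a_1,\dots,a_r,c$ are independent. The walls in question meet only in the span of $c$, so all far points of $A_1$ have the form $\lambda c-u$ with $\lambda>0$.

Take the one with least $\lambda$. After rescaling it and $u$, it is $c-u$. Thus $P_1$ is a cross-polytope with centre $c$. This is not a pyramid, so $A=A_1$ by Lemma 7(c).

Any further far point would be interior to $P$, which $A=A^\circ$ excludes. A further near point $p$ would lie inside an edge, say $a_1a_2$. The hyperplane of $H_u$ spanned by $p,a_1',a_3,\dots,a_r$ would then miss $c$ and separate $a_1$ from $a_2$, contrary to Lemma 7(b). ∎

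The list, the induction hypothesis and Lemmas 3 and 5 give the following fact.

> (∗) Let an indecomposable transparent configuration of rank $d$, with $3\leq d<m$, have a simplex as its polytope. Then its graph is complete or complete bipartite. If a point has support of size at least three, then that support is full and the graph is complete.

**Lemma 10.** *If $A=A^\circ$ and $P$ is simple but not a simplex, then $A$ is of type II, V or VII.*

**Proof.** Put $d=m-1$, and let $u$ be any vertex. Its neighbours $a_1,\dots,a_d$ are a basis of $H_u$. The *support* of a point will mean the support of its image in this basis. The points with support contained in $S$ are those of a face $F_S$ through $u$, of dimension $|S|$.

A simple pyramid is a simplex, so $A/u$ is indecomposable by Lemma 7(c). Thus (∗) applies to its graph $G_u$. Also, some $F_{ij}$ is not a triangle. Otherwise $u$ and its $d$ adjacent vertices would be pairwise adjacent, and the simple polytope $P$ would be a simplex.

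We first show that the $a_i$ are the only near points. Any other near point $p$ lies inside an edge of $P$, and this edge contains all the $a_i$ in the support of $p$. So the support is a pair $\{i,j\}$, and $F_{ij}$ is the triangle $ua_ia_j$.

Apply Lemma 7(b) to the span of $p$ and the $a_l$ with $l\neq i,j$. It shows that the support of each far point contains both or neither of $i,j$. Hence every link of $G_u$ that meets $ij$ also comes from a near point. By connectedness all links do, and all far points have full support. A far point exists, so $G_u$ is complete by (∗). Then every $F_{ij}$ is a triangle, a contradiction.

Write far points as $w=\sum w_ia_i-u$. Suppose that $w$ has support $\{i,j\}$ and that $w'$ is far with $w_i'>0=w_j'$. The wall spanned by $w,w'$ and the $a_l$ with $l\neq i,j$ has a functional with

$$y(u)=1,\qquad y(a_i)=1/w_i',\qquad y(a_j)=(1-w_i/w_i')/w_j.$$

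Lemma 6 gives

$$w_i\leq w_i'. \tag{5}$$

By symmetry, if $ij$ and $ik$ are distinct links, then all points with support $\{i,j\}$ or $\{i,k\}$ have the same $i$th coordinate. Whenever $i$ has degree at least two in $G_u$, we scale $a_i$ to make this coordinate 1.

*Case 1: some $G_u$ is a star.* Let 1 be its centre, and put $o=a_1-u$. By (∗), every point lies in one of the faces $F_{1j}$, which share an edge $uu'$. The points with support $\{1,j\}$ have the form $w_ja_j+o$. In particular, the points of $F_{1j}$ off the two edges at $u$ lie on one line with $a_j$.

Some $F_{1j}$ is not a triangle, since $P$ has more than $d+1$ vertices. If another face $F_{1k}$ were a triangle, then $F_{1jk}$ would be a pyramid over $F_{1j}$, which is not simple. So none of these faces is a triangle.

We claim that each $a_j$, $j\neq1$, is a vertex. The graph $G_{u'}$ is also a star, with centre corresponding to $uu'$. Let $a_j'$ be the neighbour of $u'$ in $F_{1j}$ off $uu'$, and let $uv_j$ be the edge through $a_j$. Since $F_{1j}$ is not a triangle, $a_j$ and $v_j$ lie off the edges at $u'$, so they lie on one line with $a_j'$. But $a_j'$ is not on the line $uv_j$. Hence $a_j=v_j$.

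Finally, a far point on $uu'$ is $sa_1-u=(s-1)u+so$, and $s\geq1$ by (5). So every point is a positive multiple of $o$, of $u+to$ or of $a_j+to$, with $t\geq0$ and $j\geq2$. In the basis $o,u,a_2,\dots,a_d$, this is type V.

*Case 2: $d=3$ and no $G_u$ is a star.* Every $G_u$ is a triangle, and the only point with support $\{i,j\}$ is $w^{ij}=a_i+a_j-u$. So at each vertex of a facet, exactly one point of the facet lies off the two edges at that vertex. A facet is therefore a triangle with one point inside each edge, or a quadrilateral with no further points.

Facets of different kinds cannot share an edge, and some facet is not a triangle. So all facets are quadrilaterals, and Euler's formula gives eight vertices. Seven of them are $u$, the $a_i$ and the $w^{ij}$. Call the eighth $z$.

The facet through $a_i,w^{ij},w^{ik}$ has a functional that vanishes at $a_i$ and equals 1 at $u,a_j,a_k,w^{jk}$. Its fourth vertex must be $z$, so $z_j+z_k=1$. This holds for all pairs $j,k$. Hence $2z=a_1+a_2+a_3-2u$, and $A$ is the cube.

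*Case 3: $d\geq4$ and no $G_u$ is a star.* Fix $u$. Suppose $F_{ij}$ is not a triangle, so that $ij$ is a link, and let $ik$ be another link.

The face $F_{ijk}$ is simple and is not a simplex. Such a polytope is not a join, so its points form an indecomposable configuration. By (∗), no point has support $\{i,j,k\}$, so this face is not the cube. By induction it is a triangular prism whose points all lie on the three lateral edges.

Both $F_{ij}$ and $F_{ik}$ contain a point off the edges at $u$, so they are the two quadrilaterals of the prism at $u$. Thus $F_{ik}$ is not a triangle, and the only points of $F_{jk}$ are $u,a_j,a_k$.

Since $G_u$ is connected, this conclusion spreads to every pair of links $ij,ik$. So $G_u$ has no triangle, and it is complete bipartite with at least two nodes on each side. Every node is then an end of a path of length two, so no far point has support of size one. The points are therefore exactly $u$, the $a_i$, and $a_i+a_j-u$ for the links $ij$. Put $u=e_0+f_0$, with $a_i=e_i+f_0$ on one side and $a_j=e_0+f_j$ on the other. This is type II. ∎

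**Proof of Theorem 1.** By Lemmas 5 and 8–10, $A^\circ$ is of one of the types II–VII. It remains to locate a point $x\in A\setminus A^\circ$. The set $A'=A^\circ\cup\{x\}$ is transparent by Lemma 5.

*Type VI.* Lemma 6 at the vertices $e_0\pm e_i$ gives $x_i\leq0$ and $x_i\geq0$. So $x=e_0$.

*Types II, III, V.* Choose a vertex $u$ that shares no 2-face with $x$. The polytope of $A'/u$ is a simplex, and the image of $x$ has support of size at least three. By (∗), applied to the block of this image, the graph of $A^\circ/u$ contains a triangle. But that graph is complete bipartite in types II and III, and in type V it is a star or has no links. So no such $x$ exists.

*Type VII.* At least four vertices $u$ share no facet with $x$. For each of them, both $x$ and the vertex opposite to $u$ map to interior points of the triangle of $A'/u$. By Lemma 3 the images coincide. So $x$ lies on two long diagonals, and $x=e_0$.

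*Type IV.* Let $S$ be the support of $x$ in the basis $e_1,\dots,e_m$, so that $|S|\geq3$. For distinct $i,j\in S$, the wall through $x$ and the $e_l$ with $l\neq i,j$ cuts the edge $e_ie_j$ at $x_ie_i+x_je_j$. Hence $x_i=x_j$, and we may take $x=\sum_{i\in S}e_i$.

Suppose $|S|<m$ or $m\geq5$. Choose $j\in S$ and $k\neq j$, with $k\notin S$ if possible. The wall through $x$ and the columns $e_k+e_i$, $i\neq j,k$, has a functional with $y_k=-1$ and $y_i=1$ for $i\neq j,k$. Its remaining entry is $y_j=1-|S|$ if $k\notin S$, and $y_j=3-m$ otherwise. Thus $y_j\leq-2$, and the wall cuts an edge $e_ie_j$ away from $e_i+e_j$, which is impossible. So $|S|=m=4$, and $A$ is of type VIII. ∎

Keeping only the types in which every point is a vertex gives a statement about polytopes.

**Corollary 1.** *No hyperplane spanned by vertices of a polytope cuts one of its edges iff the polytope is a join of factors, each of which is a point, a polygon, or projectively equivalent to a product of two simplices, a regular cross-polytope or the 3-cube.*

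## 5. Sparsest solution problem

A degenerate system is one in which $Ax=b$ has a solution with fewer than $m$ nonzero entries. Transparency lets us take such a solution nonnegative whenever (1) is feasible. In the bounded case, with one exceptional block, the same then holds at every level of sparsity.

**Corollary 2.** *Let $A$ be bounded. The following are equivalent.*

(a) *Whenever (1) is feasible, the least number of nonzero entries in a real solution of $Ax=b$ is attained by a nonnegative solution.*

(b) *Every block of $A$ is equivalent to a matrix of one of the types I–VII.*

**Proof.** Condition (3) implies (a), by Carathéodory's theorem applied in the span of the columns used by a sparsest solution.

Conversely, assume (a), and let $U$ be spanned by columns. A dense set of vectors in $K\cap U$ lie in no other subspace of dimension at most $\dim U$ spanned by columns. By (a), they belong to $\operatorname{cone}(A\cap U)$, and (3) follows.

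Finally, (3) implies transparency, and it holds for a direct sum iff it holds for the summands. Theorem 1 and Lemma 4 now give the result. ∎

## 6. Transparency testing

**Theorem 2.** *Transparency of a bounded integer matrix can be decided in polynomial time. For arbitrary integer matrices of full row rank it is coNP-complete, even when all entries are $0$ or $\pm1$.*

**Proof.** Let $A$ be bounded. Find its blocks by Gaussian elimination, and the vertices and edges of their polytopes by linear programming. A block of rank at most 4 has $O(n^3)$ walls, and Lemma 2(a) can be checked directly. A larger block must be compared with types II–VI, as follows.

* If its polytope is a simplex, take the vertices as a basis and check that all supports have size at most two. Accept if the graph is a star. If it is any other complete bipartite or complete graph, require one point per link, scale along a spanning tree, and compare with III or IV.
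* If its polytope is simple but not a simplex, use the basis $u,N(u)$ at any vertex. Types II and V have, at every vertex, the form reached in Case 1 or Case 3 of Lemma 10. Read the scale factors from the far points and compare.
* Otherwise, check for type VI. The vertices must form $m-1$ nonadjacent pairs whose segments share a point, and no other point except that one may occur.

For the general problem, let $y$ be the functional of a wall $H$. The cone $K\cap H$ is generated by $A\cap H$ and the vectors $y(a)a'-y(a')a$, where $a,a'$ are columns with $y(a)>0>y(a')$. A failure of (2) is therefore certified by a wall and two columns, and is verified by linear programming. So the problem is in coNP.

For hardness we use the Hamiltonian path problem [4]. Let $G$ be a graph with $\nu\geq2$ nodes and edge set $E$, and let $D$ be the node–edge incidence matrix of an orientation of $G$. In $\mathbf R^{\{0\}\cup E}$, put

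$$c_v=e_0+\sum_{f\in E}D_{vf}e_f.$$

Let $A$ have the columns $\pm e_f$ for all edges $f$, $\pm c_v$ for all nodes $v$, and $e_0$. Then $K$ is the whole space. All columns except $e_0$ come in opposite pairs. So a wall $H$ violates (2) iff it contains $e_0$ and its other columns do not span $e_0$.

Form $G^+$ by joining a new root to every node of $G$. A functional $y$ with $y(e_0)=0$ defines a circulation in $G^+$, with flow $y(e_f)$ on $f$ and flow $y(c_v)$ on the suitably oriented root edge at $v$. Every circulation arises in this way. Wall functionals are the nonzero functionals of minimal support on the columns. Hence the walls $H$ through $e_0$ correspond to the cycles $Z$ of $G^+$, and the other columns in $H$ are those of the edges outside $Z$. There are three possibilities.

* $Z$ misses a node $v$ of $G$. Then $H$ contains $c_v$ and all $e_f$ with $f$ at $v$, and these span $e_0$.
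* $Z$ misses the root. Then $H$ contains every $c_v$, and $\sum_v c_v=\nu e_0$.
* $Z$ consists of a Hamiltonian path of $G$, from $s$ to $t$, and two root edges. Put $z(e_0)=1$, and $z(e_f)=0$ off the path. Choose the values on the path edges in succession so that $z(c_v)=0$ for all $v\neq s,t$. Then $z$ vanishes on all columns in $H$ except $e_0$, so they do not span $e_0$.

Thus $A$ fails to be transparent iff $G$ has a Hamiltonian path. ∎

## 7. Some open problems

The matrices built in Section 6 are in general not totally unimodular. We do not know the complexity of transparency testing for unbounded totally unimodular matrices, or even for the incidence matrices of networks with directed cycles.

Condition (2) can be stated in terms of signed circuits and hyperplanes, so transparency also makes sense for oriented matroids. Lemmas 8 and 10 rely on coordinates, and we do not know whether an indecomposable, acyclic, transparent oriented matroid of rank at least five must be realizable.

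## References

[1] W. Baldoni-Silva and M. Vergne, "Residues formulae for volumes and Ehrhart polynomials of convex polytopes", arXiv:math/0103097 (2001).

[2] R. Chandrasekaran, S.N. Kabadi and K.G. Murty, "Some NP-complete problems in linear programming", *Oper. Res. Lett.* **1**, 101–104 (1982).

[3] J.A. De Loera, E.D. Kim, S. Onn and F. Santos, "Graphs of transportation polytopes", *J. Combin. Theory Ser. A* **116**, 1306–1325 (2009).

[4] M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, San Francisco (1979).

[5] S. Herrmann and M. Joswig, "Totally splittable polytopes", *Discrete Comput. Geom.* **44**, 149–166 (2010). Statement numbers follow arXiv:0901.0231.

[6] S. Herrmann and V. Moulton, "Trees, tight-spans and point configurations", arXiv:1104.1538 (2011).
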